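# On the Clarke-Rockafellar and Greenberg-Pierskalla differentials of monotone and quasiconcave functionals: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g$ be a monotone, continuous, and quasiconcave functional on an open interval $X(I)$ of an M-space, and suppose that its Clarke-Rockafellar differential at $x$ is nonempty and does not contain $0$. Cerreia-Vioglio, Maccheroni, and Marinacci proved that the Clarke-Rockafellar and Greenberg-Pierskalla differentials at $x$ then agree up to scaling and weak\* closure. This note gives a short proof from the definitions, with no separation theorem, compactness argument, or duality theory. A single infimum decides whether a Greenberg-Pierskalla differential is a positive multiple of a Clarke-Rockafellar differential or a direction of recession of the set of such differentials. The proof also shows that, under the same hypotheses, norm closures can replace weak\* closures.

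## 1 Introduction

Quasiconcave functions, whose study goes back to de Finetti [7] and Fenchel [8], can be differentiated in two quite different ways. The differential of Greenberg and Pierskalla [11] is ordinal and global, while that of Clarke and Rockafellar [5, 14] is cardinal and local. Cerreia-Vioglio, Maccheroni, and Marinacci [2] compared the two for a monotone, continuous, and quasiconcave functional $g$ on an open interval of an M-space. Their Theorems 1 and 2 state that, if $\partial_{CR}g(x)\neq\emptyset$ and $0\notin\partial_{CR}g(x)$, then

$$\partial^N_{GP}g(x)=\operatorname{cl}\left(\partial^N_{CR}g(x)\right)\qquad\text{and}\qquad \operatorname{cl}\left(\partial_{GP}g(x)\right)=\operatorname{cl}\left(\operatorname{cone}\partial_{CR}g(x)\right),$$

where $N$ denotes normalization and closures are weak\*. The purpose of this note is to give an elementary proof of both equalities under the same hypotheses. They appear below as Theorems 1 and 2.

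The question comes from decision theory. The probabilities that are relevant for a decision maker facing ambiguity have been described through Clarke differentials [9], Greenberg-Pierskalla differentials [3], and Clarke-Rockafellar differentials [10]. Where their hypotheses hold, the equalities above connect these descriptions.

The proof in [2] has three main technical ingredients, each of which can be avoided.

1. It passes between directional derivatives by means of Rockafellar's theory of directionally Lipschitzian functions [14] and results on hypolinear functionals [1]. Here a single inequality (Lemma 3) reduces everything to the Clarke derivative $g^\circ$.

2. It derives the closedness of $\partial^N_{GP}g(x)$ from quasiconcave duality. Here this set is written as an intersection of closed half-spaces (Lemma 1).

3. For the hard inclusion, it bounds $\partial_{CR}g(x)$ away from $0$ by weak\* compactness, proves that the closure of the normalized set is convex, and applies a separation theorem. Here, given $\eta\in\partial_{GP}g(x)$, one considers the number
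$$\lambda=\inf\left\{g^\circ(x;v):\langle\eta,v\rangle=1\right\}.$$
If it is finite, then $\lambda\eta\in\partial_{CR}g(x)$. If it is infinite, then $\partial_{CR}g(x)$ contains a half-line in the direction $\eta$. Both claims are checked directly (Proposition 2).

Several of the ideas are known. The easy inclusion (Proposition 1) uses the three-point argument of [2, Proposition 3], which becomes shorter when applied to $g^\circ$. As reported in [2], that inclusion follows in Banach spaces from Daniilidis, Hadjisavvas, and Martínez-Legaz [6], and the hard inclusion in the locally Lipschitz case is due to Penot [12, Proposition 16]. Lemmas 3 and 4 are special cases of the theory in [14], and a variant of inequality (2) below appears in [2]. Normal cones to level sets were estimated by multiples and recession directions of subdifferentials in Rockafellar [13]; see also Clarke [5, Chapter 2]. The computation with $\lambda$ adapts the one-dimensional extension step in the classical proof of the Hahn-Banach theorem. What this note adds is that this one step, applied to $g^\circ$, is enough even when $g^\circ$ takes the value $+\infty$.

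Cerreia-Vioglio, Maccheroni, Marinacci, and Montrucchio [4] later compared the two differentials for continuous and quasiconcave functions on open convex subsets of normed spaces. The argument below also works in that setting, under the hypotheses of Corollary 1. I have seen only the abstract and opening lines of [4], so the step-by-step comparison above is with [2], and I claim no priority for that corollary. No result of the works cited is used in the proofs.

## 2 Mathematical preliminaries

### 2.1 Basic notions

Throughout, $X$ is a real normed space, not necessarily complete, with dual $X^*$. We fix an open convex set $U\subseteq X$, a **continuous** function $g:U\to\mathbb R$, and a point $x\in U$. The function $g$ is *quasiconcave* if $g(\alpha y+(1-\alpha)z)\ge\min\{g(y),g(z)\}$ for all $y,z\in U$ and $\alpha\in[0,1]$. For $C\subseteq X^*$, we write $\operatorname{cl}C$ for its weak\* closure, $\operatorname{cl}_*C$ for its closure in the dual norm, and

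$$\operatorname{cone}C=\{c\,\xi:c>0,\ \xi\in C\}.$$

An *M-space* is an Archimedean Riesz space with an order unit $e$, normed by $\|v\|=\inf\{c\ge0:-ce\le v\le ce\}$. In an M-space, $g$ is *monotone* if $y\ge z$ implies $g(y)\ge g(z)$. For an open interval $I\subseteq\mathbb R$, the set

$$X(I)=\{y\in X:ae\le y\le be\text{ for some }a,b\in I\}$$

is open and convex. Let $X^*_+$ be the set of $\xi\in X^*$ that are nonnegative on positive vectors. Such functionals satisfy $\|\xi\|_*=\langle\xi,e\rangle$. The set $\Delta=\{\xi\in X^*_+:\langle\xi,e\rangle=1\}$ is weak\* closed. The *normalization* of a set $C\subseteq X^*_+\setminus\{0\}$ is

$$C^N=\{\xi/\langle\xi,e\rangle:\xi\in C\}=\Delta\cap\operatorname{cone}C.$$

### 2.2 Quasiconcave differentials

The *Greenberg-Pierskalla differential* $\partial_{GP}g(x)$ is the set of $\eta\in X^*$ such that, for all $y\in U$,

$$\langle\eta,y\rangle\le\langle\eta,x\rangle\quad\Longrightarrow\quad g(y)\le g(x).$$

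In an M-space, we put $\partial^N_{GP}g(x)=\Delta\cap\partial_{GP}g(x)$. In [2], the elements of $\partial_{GP}g(x)$ are also required to be positive. The proof of Theorem 2 shows that this makes no difference under its hypotheses.

Let $S=\{y\in U:g(y)>g(x)\}$ and

$$K=\{\eta\in X^*:\langle\eta,y\rangle\ge\langle\eta,x\rangle\text{ for all }y\in S\}.$$

The set $K$ is a weak\* closed cone.

**Lemma 1** *We have $\partial_{GP}g(x)\setminus\{0\}=K\setminus\{0\}$. In particular, in an M-space, $\partial^N_{GP}g(x)=\Delta\cap K$ is weak\* closed.*

**Proof.** By contraposition, $\eta\in\partial_{GP}g(x)$ if and only if $\langle\eta,y\rangle>\langle\eta,x\rangle$ for all $y\in S$. The set $S$ is open, and a nonzero linear functional has no minimum on an open set. So, for $\eta\neq0$, the weak inequalities that define $K$ imply the strict ones. ■

### 2.3 Nonsmooth differentials

The *Clarke* and *Clarke-Rockafellar upper derivatives* at $x$ in the direction $v\in X$ are

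$$g^\circ(x;v)=\limsup_{x'\to x,\ t\downarrow0}\frac{g(x'+tv)-g(x')}{t},$$

$$g^\uparrow(x;v)=\sup_{\varepsilon>0}\ \limsup_{x'\to x,\ t\downarrow0}\ \inf_{\|v'-v\|<\varepsilon}\frac{g(x'+tv')-g(x')}{t}.$$

The second formula is Rockafellar's "lim sup inf" [14], written out for a continuous function. Since $U$ is open, the quotients are defined for $x'$ near $x$ and $t$ small, uniformly over bounded sets of directions. We abbreviate $h(v)=g^\circ(x;v)$ and set

$$\partial_Cg(x)=\{\xi\in X^*:\langle\xi,v\rangle\le h(v)\text{ for all }v\in X\},$$

$$\partial_{CR}g(x)=\{\xi\in X^*:\langle\xi,v\rangle\le g^\uparrow(x;v)\text{ for all }v\in X\}.$$

Taking $v'=v$ shows that $g^\uparrow(x;\cdot)\le h$, so $\partial_{CR}g(x)\subseteq\partial_Cg(x)$. We call $g$ *Clarke-Rockafellar differentiable at $x$* if $\partial_{CR}g(x)\ne\emptyset$, and write $\partial^N_{CR}g(x)$ for the normalization of $\partial_{CR}g(x)$. The routine proof of the next lemma is in the Appendix.

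**Lemma 2** *If $\partial_Cg(x)\neq\emptyset$, then $h$ takes values in $(-\infty,\infty]$. Moreover, $h(cv)=c\,h(v)$ and $h(u+v)\le h(u)+h(v)$ for all $c>0$ and $u,v\in X$.*

**Lemma 3** *If $X$ is an M-space and $g$ is monotone, then $\partial_{CR}g(x)=\partial_Cg(x)\subseteq X^*_+$.*

**Proof.** If $\|v'-v\|<\varepsilon$, then $v'\ge v-\varepsilon e$, and so $g(x'+tv')\ge g(x'+t(v-\varepsilon e))$. Hence

$$h(v-\varepsilon e)\le g^\uparrow(x;v)\qquad\forall v\in X,\ \forall\varepsilon>0.\tag{1}$$

Let $\xi\in\partial_Cg(x)$. By (1), $\langle\xi,v-\varepsilon e\rangle\le g^\uparrow(x;v)$. Letting $\varepsilon\downarrow0$ gives $\xi\in\partial_{CR}g(x)$. Finally, if $v\ge0$, monotonicity gives $\langle\xi,-v\rangle\le h(-v)\le0$, so $\xi\in X^*_+$. ■

## 3 Results

We begin with two propositions, one for each inclusion. Neither uses an order on $X$.

**Proposition 1** *If $g$ is quasiconcave, then $\partial_Cg(x)\subseteq K$.*

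**Proof.** Let $y\in S$ and $w=y-x$. By continuity, $x'+w\in U$ and $g(x'+w)>g(x')$ for all $x'$ near $x$. For small $t>0$, the point $x'$ lies on the segment from $x'-tw$ to $x'+w$, so

$$g(x')\ge\min\{g(x'-tw),\,g(x'+w)\}.$$

This forces $g(x'-tw)\le g(x')$. Thus $h(-w)\le0$, and every $\xi\in\partial_Cg(x)$ satisfies $\langle\xi,y-x\rangle\ge0$. ■

**Proposition 2** *Suppose that $\partial_Cg(x)\ne\emptyset$ and $0\notin\partial_Cg(x)$. Let $\eta\in\partial_{GP}g(x)$ and*

$$\lambda=\inf\{h(v):\langle\eta,v\rangle=1\}.$$

*Then $\eta\ne0$, and:*

1. *if $\lambda<\infty$, then $\lambda>0$ and $\lambda\eta\in\partial_Cg(x)$;*
2. *if $\lambda=\infty$, then $\xi+s\eta\in\partial_Cg(x)$ for all $\xi\in\partial_Cg(x)$ and $s\ge0$.*

*In both cases, $\eta\in\operatorname{cl}_*(\operatorname{cone}\partial_Cg(x))$.*

**Proof.** If $\langle\eta,v\rangle\ge0$, then $g(x-tv)\le g(x)$ for small $t>0$, because $\eta\in\partial_{GP}g(x)$. Taking $x'=x-tv$ in the definition of $h$, we obtain

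$$\langle\eta,v\rangle\ge0\quad\Longrightarrow\quad h(v)\ge0.\tag{2}$$

In particular, $\lambda\ge0$. Also $\eta\ne0$, for otherwise (2) would give $0\in\partial_Cg(x)$.

1\. Let $\lambda<\infty$. We claim that $\lambda\langle\eta,v\rangle\le h(v)$ for all $v$. By homogeneity, it is enough to consider $\langle\eta,v\rangle\in\{1,0,-1\}$. For the value $1$ the claim is the definition of $\lambda$, and for the value $0$ it is (2). Let $\langle\eta,v\rangle=-1$. For each $u$ with $\langle\eta,u\rangle=1$, (2) and Lemma 2 give

$$0\le h(u+v)\le h(u)+h(v).$$

Taking the infimum over $u$ yields $-\lambda\le h(v)$, which proves the claim. Thus $\lambda\eta\in\partial_Cg(x)$. Since $0\notin\partial_Cg(x)$, we have $\lambda>0$, and so $\eta\in\operatorname{cone}\partial_Cg(x)$.

2\. Let $\lambda=\infty$, $\xi\in\partial_Cg(x)$, and $s\ge0$. If $\langle\eta,v\rangle>0$, then $h(v)=\infty$ by homogeneity. If $\langle\eta,v\rangle\le0$, then $\langle\xi+s\eta,v\rangle\le\langle\xi,v\rangle\le h(v)$. Hence $\xi+s\eta\in\partial_Cg(x)$. Since such a $\xi$ exists, $\eta$ is the norm limit of the sequence $(\xi+n\eta)/n$ in $\operatorname{cone}\partial_Cg(x)$. ■

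The two theorems of [2] now follow, together with their norm versions.

**Theorem 1** *Let $X$ be an M-space and $I$ an open interval. Suppose that $g:X(I)\to\mathbb R$ is monotone, continuous, and quasiconcave, that it is Clarke-Rockafellar differentiable at $x\in X(I)$, and that $0\notin\partial_{CR}g(x)$. Then*

$$\partial^N_{GP}g(x)=\operatorname{cl}\left(\partial^N_{CR}g(x)\right)=\operatorname{cl}_*\left(\partial^N_{CR}g(x)\right).$$

**Proof.** Put $D=\partial_{CR}g(x)$. By Lemma 3, $D=\partial_Cg(x)\subseteq X^*_+\setminus\{0\}$. By Proposition 1, $D^N$ is contained in the weak\* closed set $\Delta\cap K$. Lemma 1 then gives

$$\operatorname{cl}_*(D^N)\subseteq\operatorname{cl}(D^N)\subseteq\Delta\cap K=\partial^N_{GP}g(x).$$

Conversely, let $\eta\in\partial^N_{GP}g(x)$. By Proposition 2, there are $\eta_n\in\operatorname{cone}D$ with $\eta_n\to\eta$ in norm. Since $\langle\eta_n,e\rangle\to1$, the elements $\eta_n/\langle\eta_n,e\rangle$ of $D^N$ also converge to $\eta$ in norm. ■

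**Theorem 2** *Under the hypotheses of Theorem 1,*

$$\operatorname{cl}\left(\partial_{GP}g(x)\right)=\operatorname{cl}\left(\operatorname{cone}\partial_{CR}g(x)\right),$$

*and the same equality holds with $\operatorname{cl}_*$ in place of $\operatorname{cl}$.*

**Proof.** With $D=\partial_{CR}g(x)=\partial_Cg(x)$ as above,

$$\operatorname{cone}D\subseteq K\setminus\{0\}\subseteq\partial_{GP}g(x)\subseteq\operatorname{cl}_*(\operatorname{cone}D)\subseteq X^*_+.$$

These inclusions follow, in order, from Proposition 1, Lemma 1, Proposition 2, and Lemma 3. It remains to take closures. ■

This completes the proof of the main results. The order on $X$ was needed only for Lemma 3 and for normalization, so the same argument gives an order-free statement.

**Corollary 1** *Let $g$ be continuous and quasiconcave on an open convex subset of a normed space. Suppose that $\partial_Cg(x)\ne\emptyset$ and $0\notin\partial_Cg(x)$. Then*

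$$\partial_{GP}g(x)=\operatorname{cl}\left(\operatorname{cone}\partial_Cg(x)\right)\setminus\{0\}=\operatorname{cl}_*\left(\operatorname{cone}\partial_Cg(x)\right)\setminus\{0\}.$$

*If, in addition, $g$ is Lipschitz near $x$, then $\partial_{GP}g(x)=\operatorname{cone}\partial_Cg(x)$.*

**Proof.** By Propositions 1 and 2,

$$\partial_{GP}g(x)\subseteq\operatorname{cl}_*(\operatorname{cone}\partial_Cg(x))\subseteq\operatorname{cl}(\operatorname{cone}\partial_Cg(x))\subseteq K,$$

and $0\notin\partial_{GP}g(x)$. Remove $0$ from each set and apply Lemma 1. If $g$ is Lipschitz near $x$, then $h$ is finite, so only the first case of Proposition 2 occurs. ■

**Remark 1** If $x$ is not a maximizer of $g$, then $\partial_C$ may be replaced by $\partial_{CR}$ throughout Corollary 1. This follows from Lemma 4 in the Appendix, which is not needed for Theorems 1 and 2.

**Remark 2** The second case of Proposition 2 does occur, and the closure in Theorem 1 cannot be dropped. On $\mathbb R^2$, take $g(a,b)=\min\{a,b^{1/3}\}$ and $x=0$. This function is monotone, continuous, and quasiconcave. Here $S$ is the open positive quadrant, so $\partial^N_{GP}g(0)=\Delta$.

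The choice $x'=(0,t^{1/2})$ gives $h(\alpha,\beta)\ge\alpha$ for all $(\alpha,\beta)$. For $\beta>0$, the choice $x'=(t^{1/4},0)$ gives $h(\alpha,\beta)=\infty$. For $\beta<0$, the difference quotient is at most $\max\{\alpha,((b+t\beta)^{1/3}-b^{1/3})/t\}$. The second term tends to $-\infty$, so $h(\alpha,\beta)=\alpha$. By Lemma 3, it follows that $\partial_{CR}g(0)=\{1\}\times[0,\infty)$, and hence $\partial^N_{CR}g(0)=\Delta\setminus\{(0,1)\}$.

## 4 Appendix

**Proof of Lemma 2.** Since $h$ dominates a linear functional, it never takes the value $-\infty$. Homogeneity follows by replacing $t$ with $ct$. For subadditivity, put $x''=x'+tu$ and write

$$\frac{g(x'+t(u+v))-g(x')}{t}=\frac{g(x'+tu)-g(x')}{t}+\frac{g(x''+tv)-g(x'')}{t}.$$

As $x'\to x$ and $t\downarrow0$, we have $x''\to x$. So the upper limits of the two terms on the right are at most $h(u)$ and $h(v)$, respectively. ■

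**Lemma 4** *If $g$ is quasiconcave and $x$ is not a maximizer of $g$, then $\partial_{CR}g(x)=\partial_Cg(x)$.*

**Proof.** Choose $y\in S$ and put $w=y-x$. By continuity, there is $r>0$ such that $z,z+w'\in U$ and $g(z+w')>g(z)$ whenever $\|z-x\|<r$ and $\|w'-w\|<r$. As in Proposition 1, for such $z$ and $w'$ we have

$$g(z-sw')\le g(z)\qquad\text{whenever }s>0\text{ and }z-sw'\in U.\tag{3}$$

Fix $v\in X$ and $\varepsilon>0$. If $\|v'-v\|<\varepsilon r$, then $w'=w+(v'-v)/\varepsilon$ satisfies $\|w'-w\|<r$ and $v'-\varepsilon w'=v-\varepsilon w$. For $x'$ near $x$ and $t$ small, uniformly in $v'$, we can apply (3) with $z=x'+tv'$ and $s=t\varepsilon$. This gives $g(x'+t(v-\varepsilon w))\le g(x'+tv')$. Hence (1) holds with $w$ in place of $e$, and letting $\varepsilon\downarrow0$ as in Lemma 3 shows that $\partial_Cg(x)\subseteq\partial_{CR}g(x)$. The reverse inclusion always holds. ■
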